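# Logarithmic-Round Parallel Evaluation of SGD and Test-Time Training with Cross-Entropy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence layers such as DeltaNet and test-time training update their memory by one gradient step per token. With the squared loss these updates are affine, and one parallel scan evaluates all $T$ of them. With other losses they are nonlinear and need not contract, and the general guarantee for parallel Newton methods is then $T$ scans.

This work shows that logarithmically many scans suffice for logistic and softmax cross-entropy losses when the weights stay bounded. More generally, for $M$-quasi-self-concordant losses and a trajectory of radius $D$, we compute every iterate to accuracy $\epsilon$ with $\lceil 14MD\rceil\lceil\log_2(T+1)\rceil$ scans, plus a number that is doubly logarithmic in $1/(M\epsilon)$. The bound needs no contraction or strong convexity and does not depend on the dimension. For logistic regression, each scan is one Gated DeltaNet pass. Constant-step SGD on data with margin $\gamma$ takes $O(\gamma^{-1}\log^2T)$ passes, in any order of the data.

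We also prove a lower bound for all randomized parallel algorithms that query gradients and Hessians. For $MD\le\sqrt T$, it matches the upper bound up to logarithmic factors.

## 1 Introduction

Gradient descent is now used inside sequence models as well as to train them. DeltaNet [1, 2] and Gated DeltaNet [3] store their context in a linear map, which is fitted online to a squared loss. Test-time training (TTT) [4] allows other losses and inner models. Such layers can be trained efficiently on long sequences only if the inner updates can be evaluated in parallel. The same question arises for ordinary stochastic gradient descent (SGD) and for Langevin sampling.

All of these computations have the form

$$
x_0=0,\qquad x_t=f_t(x_{t-1}),\qquad f_t(x):=\Gamma_t\big(x-\nabla\ell_t(x)\big)+b_t,\qquad t=1,\dots,T. \tag{1}
$$

Here $x_t\in\mathbb R^d$, the convex loss $\ell_t$ includes the step size, and $\|\Gamma_t\|\le1$. A nonzero initial state is handled by translation. The task is to compute **all the iterates** of (1) to a prescribed accuracy. Finding a minimizer is not enough, because a sequence layer reads its memory at every position. Table 1 lists the cases that we cover, and Table 2 compares the available guarantees.

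**Table 1.** Instances of (1), with $\|k_t\|\le1$. The constant $M$ is defined in Section 2.2.

| Model | Loss or update | Condition | $M$ |
|---|---|---|---|
| DeltaNet | $\frac{\eta_t}{2}\lVert Wk_t-v_t\rVert^2$ | $\eta_t\le1$ | $0$ |
| Logistic SGD | $\eta_t\log(1+e^{-\langle k_t,x\rangle})$ | $\eta_t\le4$ | $1$ |
| Softmax SGD or TTT | $\eta_t\big(\log\sum_je^{(Wk_t)_j}-(Wk_t)_{c_t}\big)$ | $\eta_t\le2$ | $\sqrt2$ |
| Langevin, logistic likelihood and Gaussian prior | $\eta U(x)$, with noise $b_t$ | $\eta\nabla^2U\preceq I$ | $1$ |
| Softplus network | $x_t=\Gamma_t\,\mathrm{softplus}(x_{t-1})+b_t$ | $\lVert\Gamma_t\rVert\le1$ | $1$ |

**Table 2.** Parallel rounds for inverse-polynomial accuracy, where $\max_t\|x_t\|\le D$.

| Method | Setting | Rounds | Refs. |
|---|---|---|---|
| Parallel Newton (PN) | general | at most $T$ | [7] |
| Parallel Newton (PN) | sufficiently contracting | $O(\log T)$ | [8] |
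| Windowed Picard iteration | SGD with steps $\eta_t$ | $\widetilde O(1+\sum_t\eta_t)$ | standard, cf. [13] |
| Gate continuation (GC) | Definition 2.1 | $O((1+MD)\log T)$ | Thm. 3.1 |
| Any query algorithm | Definition 2.1, $MD\le\sqrt T$ | $\Omega(MD/\log(MD))$ | Cor. 5.1 |

### 1.1 Motivation and Contributions

When $\ell_t$ is quadratic, the maps $f_t$ are affine and can be composed in a balanced tree. For other losses, a common remedy is to evaluate all the gradients of a chunk at the same stale state [4]. This changes the recurrence.

Parallel Newton methods [5, 6] keep the recurrence. They linearize it around a guessed trajectory, solve the linear recurrence by a scan, and repeat. They have been scaled to large models [9], and related iterations have been combined with linear-attention kernels [10, 11]. Gonzalez et al. [7] proved convergence within $T$ rounds. A later analysis [8] gives $O(\log T)$ rounds for sufficiently contracting dynamics. Without contraction, its global bound has a prefactor that can be exponential in $T$. At Lyapunov exponent zero, its guaranteed basin of quadratic convergence shrinks like $T^{-2}$.

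Contraction is an awkward assumption for a memory, since it forces the past to be forgotten. Gonzalez [12, Section 7.2.2.2] points out both that strong contraction harms recall and that parallel Newton methods struggle near the edge of stability. This leaves the following question.

> Can a nonlinear gradient-descent memory that does not contract be evaluated, token by token, in polylogarithmically many parallel rounds?

We answer it for losses whose curvature changes slowly in relative terms, a class that includes cross-entropy. The deciding quantity is $MD$.

- **Few rounds.** We give an algorithm that uses $O((1+MD)\log T)$ rounds (Theorem 3.1). To our knowledge, this is the first polylogarithmic bound for the iterates of logistic or softmax SGD that assumes no contraction.
- **Existing kernels and stability.** For logistic regression, a round is one gated delta-rule pass (Appendix A). Each round needs only inverse-polynomial accuracy, and errors do not accumulate across rounds.
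- **Near-optimality.** In the query model, the dependence on $MD$ must be nearly linear, and a factor that grows with $T$ is unavoidable (Theorem 5.1).

The algorithm inserts artificial forget gates into (1), closes them all, and reopens them gradually in dyadic order. The analysis rests on a norm in which the basin of Newton's method has radius $1/(3M)$, whatever the sequence length.

## 2 Preliminaries

### 2.1 Parallel model

Vectors carry the Euclidean norm and linear maps the operator norm. A matrix-valued state $W$ is treated as a vector, so it carries the Frobenius norm.

In one *round*, an algorithm submits up to $Q$ pairs $(t,x)$ and receives $f_t(x)$ and the Jacobian $Df_t(x)$ for each. Our algorithm uses $Q=T$ and evaluates one affine recurrence per round. A parallel scan [14] does this in arithmetic depth $O(\log(2T)\log(2d))$ and work $O(Td^3)$. Our lower bound allows any $Q$ and arbitrary computation between rounds.

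### 2.2 Regular recurrences

We use the multiplicative form of the quasi-self-concordance condition of Bach [15].

**Definition 2.1.** Recurrence (1) is *$M$-regular* if each $\ell_t$ is twice continuously differentiable and its Hessian $H_t:=\nabla^2\ell_t$ satisfies

$$
0\preceq H_t(x)\preceq I,\qquad H_t(x)\preceq e^{M\|x-y\|}H_t(y)\qquad\text{for all }x,y. \tag{2}
$$

It has *radius* $D$ if $\max_t\|x_t\|\le D$.

The first condition is the usual step-size restriction, and it makes each $f_t$ nonexpansive. The Hessians may be singular or arbitrarily small. Both $M$ and $D$ are upper bounds, so we may assume that they are positive. Appendix B.1 verifies the entries of Table 1.

Hessian stability is a standard tool for minimizing a single function. It underlies continuation in the regularization parameter [16] and ball-oracle acceleration [17]. It has also been combined with parallel SGD on quadratic models to find approximate minimizers [18]. Here we use it to reproduce the trajectory generated by a sequence of unrelated losses.

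### 2.3 Linear delta-rule recurrences and their energy

The linearization of (1) has transition matrices $\Gamma(I-B)$ with $0\preceq B\preceq I$. Products of such matrices have norm at most one, so a single perturbation never grows. Summing $T$ perturbations by the triangle inequality would still lose a factor of $T$.

This loss disappears when the perturbations enter through $B^{1/2}$ and are measured in $\ell_2$ over time. The next lemma is the energy inequality for least-mean-squares filters [19], with gates included.

**Lemma 2.1.** Let $0\preceq B_t\preceq I$ for $a\le t\le b$, and let $\|G_t\|\le1$. If

$$
e_{t+1}=G_t\big[(I-B_t)e_t+B_t^{1/2}u_t\big],\qquad a\le t<b,
$$

then

$$
\max\Big\{\max_{a\le t\le b}\|e_t\|^2,\ \sum_{t=a}^b e_t^\top B_te_t\Big\}\le\|e_a\|^2+\sum_{t=a}^{b-1}\|u_t\|^2.
$$

*Proof.* Put $p_t=B_t^{1/2}e_t$. Then

$$
\begin{aligned}
\|e_{t+1}\|^2&\le\|e_t+B_t^{1/2}(u_t-p_t)\|^2\\
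&\le\|e_t\|^2+2\langle p_t,u_t-p_t\rangle+\|u_t-p_t\|^2\\
&=\|e_t\|^2+\|u_t\|^2-\|p_t\|^2.
\end{aligned}
$$

Sum over $t$, and use $\|p_b\|\le\|e_b\|$ for the last term of the energy. ∎

The lemma suggests how to measure the error of a whole trajectory.

**Definition 2.2.** For a reference sequence $y$ and an interval $J\subseteq\{0,\dots,T\}$, let

$$
\|e\|_{y,J}:=\max\Big\{\max_{t\in J}\|e_t\|,\ \Big(\sum_{t\in J}e_t^\top H_{t+1}(y_t)e_t\Big)^{1/2}\Big\},
$$

with the convention $H_{T+1}:=0$.

This is a norm on sequences indexed by $J$. For adjacent intervals $J$ and $J'$,

$$
\|e\|_{y,J\cup J'}\le\sqrt2\,\max\{\|e\|_{y,J},\|e\|_{y,J'}\}. \tag{3}
$$

By (2), nearby reference sequences give comparable norms:

$$
\max_{t\in J}\|y_t-y'_t\|\le\delta\quad\Longrightarrow\quad\|e\|_{y',J}\le e^{M\delta/2}\|e\|_{y,J}. \tag{4}
$$

## 3 Analysis of methods

Given gates $\theta\in[0,1]^T$, define the *gated trajectory* $y=y^\theta$ by

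$$
y_0=0,\qquad y_t=\theta_tf_t(y_{t-1}).
$$

If all gates are closed ($\theta=\mathbf 0$), then $y=0$. If all are open ($\theta=\mathbf 1$), then $y=x$. Let $\nu(t)$ be the exponent of the largest power of two that divides $t$.

> **Algorithm 1.** $\mathrm{PN}(z,\theta)$, one Newton round.
>
> 1. Evaluate $f_t(z_{t-1})$ and $Df_t(z_{t-1})$ for all $t$ in parallel.
> 2. Set $z_0^+=0$, and compute by a scan
> $$z_t^+=\theta_t\big[f_t(z_{t-1})+Df_t(z_{t-1})(z^+_{t-1}-z_{t-1})\big].$$
> 3. Return $z^+$.

> **Algorithm 2.** $\mathrm{GC}(K,N)$, gate continuation.
>
> 1. Set $z\leftarrow0$ and $n\leftarrow\lceil\log_2(T+1)\rceil$.
> 2. For $i=0,\dots,n-1$, and within each $i$ for $j=1,\dots,K$, set
> $$\theta_t\leftarrow\begin{cases}1,&\nu(t)<i,\\ j/K,&\nu(t)=i,\\ 0,&\nu(t)>i,\end{cases}\qquad z\leftarrow\mathrm{PN}(z,\theta).$$
> 3. Repeat $z\leftarrow\mathrm{PN}(z,\mathbf 1)$ a total of $N$ times, and return $z$.

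### 3.1 The parallel Newton iteration (PN)

With all gates open, Algorithm 1 is the iteration of [5, 6]. For regular recurrences, its local convergence does not depend on the length of the sequence.

**Lemma 3.1.** Let (1) be $M$-regular, and let $y=y^\theta$. Let $J=\{a,\dots,b\}$, where $a=0$ or $\theta_a=0$. If $M\|z-y\|_{y,J}\le1/3$, then $z^+=\mathrm{PN}(z,\theta)$ satisfies

$$
\|z^+-y\|_{y,J}\le M\|z-y\|_{y,J}^2.
$$

*Proof.* Write $e=z-y$, $e^+=z^+-y$, $r=\|e\|_{y,J}$ and $\rho=Mr$. Define

$$
B_t=H_{t+1}(z_t),\qquad \bar H_t=\int_0^1H_{t+1}(z_t-se_t)\,ds.
$$

We have $e_a^+=0$ and $f_{t+1}(z_t)-f_{t+1}(y_t)=\Gamma_{t+1}(I-\bar H_t)e_t$. Subtracting the recurrence for $y$ from the one for $z^+$ gives

$$
e_{t+1}^+=\theta_{t+1}\Gamma_{t+1}\big[(I-B_t)e_t^++(B_t-\bar H_t)e_t\big]. \tag{5}
$$

By (2), $e^{-s\rho}B_t\preceq H_{t+1}(z_t-se_t)\preceq e^{s\rho}B_t$. Hence

$$
-\kappa B_t\preceq B_t-\bar H_t\preceq\kappa B_t,\qquad \kappa:=\int_0^1(e^{s\rho}-1)\,ds\le\tfrac12\rho e^\rho.
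$$

In particular, $B_t-\bar H_t$ vanishes on the kernel of $B_t$. It therefore equals $B_t^{1/2}E_tB_t^{1/2}$ for some $E_t$ with $\|E_t\|\le\kappa$.

Thus (5) has the form of Lemma 2.1 with $u_t=E_tB_t^{1/2}e_t$, and that lemma gives $\|e^+\|_{z,J}\le\kappa\|e\|_{z,J}$. Applying (4) on both sides,

$$
\|e^+\|_{y,J}\le\kappa e^{\rho}r\le\tfrac12e^{2\rho}Mr^2\le Mr^2,
$$

because $e^{2/3}<2$. ∎

Local convergence does not by itself give a fast algorithm, even in one dimension.

**Proposition 3.1.** There is a scalar ridge-regularized logistic regression problem with $M=D=2$ on which the iteration $z\leftarrow\mathrm{PN}(z,\mathbf 1)$, started at $z=0$, has $|z_T-x_T|\ge1$ after every number of rounds up to $T/18$.

*Proof.* See Appendix B.2. ∎

**Complexity (PN):** doubly logarithmic in the accuracy inside the basin of Lemma 3.1, but $\Theta(T)$ rounds in the worst case.

### 3.2 Gate continuation (GC)

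Algorithm 2 keeps every Newton round inside the basin. It doubles the length of the solved blocks, as recursive triangular inversion does [20]. For nonlinear dynamics there is no formula for merging two blocks, so we open the gate between them in $K$ small steps. The next lemma bounds the effect of one such step.

**Lemma 3.2.** Let (1) be $M$-regular, and let $c\in J$. Suppose that two gated trajectories $y,y'$ agree at the positions of $J$ before $c$ and use the same gates at the positions of $J$ after $c$. With $\delta=\|y_c-y'_c\|$,

$$
\max_{t\in J}\|y_t-y'_t\|\le\delta,\qquad\|y-y'\|_{y',J}\le e^{M\delta/2}\delta.
$$

*Proof.* From position $c$ onward, $e=y-y'$ satisfies

$$
e_{t+1}=\theta_{t+1}\Gamma_{t+1}(I-\bar H_t)e_t,
$$

where $\bar H_t$ is the average of $H_{t+1}$ on the segment from $y'_t$ to $y_t$. Lemma 2.1 with $u_t=0$ gives $\|e_t\|\le\delta$ and $\sum_te_t^\top\bar H_te_t\le\delta^2$. Finally, (2) gives $H_{t+1}(y'_t)\preceq e^{M\delta}\bar H_t$. ∎

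We state the main result for inexact rounds. A round has *error* $\zeta$ if each state that it returns is within $\zeta$ of the exact output of Algorithm 1 on the same input.

**Theorem 3.1.** Let (1) be $M$-regular with radius $D$, and let $K=\lceil14MD\rceil$. Suppose that every round has error $\zeta\le1/(200M\sqrt T)$. Then $\mathrm{GC}(K,N)$ returns $z$ with

$$
\max_{0\le t\le T}\|z_t-x_t\|\le\frac{9^{-2^N}}{M}+2\sqrt T\,\zeta.
$$

In particular, in exact arithmetic, all iterates are computed to accuracy $\epsilon$ in

$$
\lceil14MD\rceil\,\lceil\log_2(T+1)\rceil+\Big\lceil\log_2\log_2\Big(2+\frac1{M\epsilon}\Big)\Big\rceil
$$

rounds.

*Proof.* The *blocks of level $i$* are the nonempty sets

$$
J=\{a,\dots,a+2^{i+1}-1\}\cap\{0,\dots,T\},
$$

where $a$ is a multiple of $2^{i+1}$. During level $i$, either $a=0$ or $\theta_a=0$. The only gate of $J$ that moves is at $c=a+2^i$, provided that $c\le T$. All other gates of $J$ after $a$ are open.

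Put $\omega=M\sqrt T\zeta\le1/200$. Since $H_t\preceq I$, the error of one round is at most $\omega/M$ in each of the norms of Definition 2.2.

We claim that after each round of step 2, with $y$ the current gated trajectory,

$$
M\|z-y\|_{y,J}\le\tfrac19\qquad\text{for every block }J\text{ of the current level}. \tag{6}
$$

Initially all gates are closed and $z=y=0$. Consider a round of level $i$ and a block $J$ of that level. Let $y$ and $y'$ be the gated trajectories before and after the gates move.

*Merging.* If the previous round belonged to level $i-1$, then $J$ is a union of at most two blocks of that level. In every case, (3) and (6) give

$$
M\|z-y\|_{y,J}\le\sqrt2/9.
$$

*Moving the gate.* If $c>T$, then $y=y'$ on $J$. Otherwise the two trajectories agree on $J$ before $c$, and

$$
y'_c-y_c=\frac1K F(0),\qquad F:=f_c\circ\dots\circ f_{a+1}.
$$

The map $F$ is nonexpansive and $F(x_a)=x_c$. Hence $\|F(0)\|\le\|x_c\|+\|x_a\|\le2D$, and so $M\|y'_c-y_c\|\le1/7$. In both cases, Lemma 3.2, inequality (4) and the triangle inequality give

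$$
M\|z-y'\|_{y',J}\le e^{1/14}\Big(\frac{\sqrt2}9+\frac17\Big)<0.323<\frac13.
$$

*Correcting.* By Lemma 3.1, the new iterate satisfies

$$
M\|z-y'\|_{y',J}\le0.323^2+\omega<\tfrac19.
$$

This proves (6).

At the end of step 2, all gates are open and the only block is $J=\{0,\dots,T\}$. Let $\rho_k$ be the value of $M\|z-x\|_{x,J}$ after $k$ rounds of step 3. We show by induction that $\rho_k\le9^{-2^k}+2\omega$. The case $k=0$ follows from (6). With $\alpha=9^{-2^k}$, the induction hypothesis gives $\rho_k<1/3$, so Lemma 3.1 yields

$$
\rho_{k+1}\le(\alpha+2\omega)^2+\omega\le\alpha^2+2\omega,
$$

since $4\alpha+4\omega\le1$. Dividing by $M$ gives the error bound, and the round count follows. ∎

The radius need not be known in advance. For any $z$ with $z_0=0$, nonexpansiveness gives the certificate

$$
\max_t\|z_t-x_t\|\le\sum_t\|z_t-f_t(z_{t-1})\|.
$$

One can run GC with target accuracy $\epsilon/(2T)$ and double the guess for $D$ until this sum is at most $\epsilon$. The test succeeds at the latest when the guess reaches the true radius.

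**Complexity (GC):** $O((1+MD)\log T)$ scans for accuracy $1/(M\,\mathrm{poly}(T))$. Apart from evaluating the maps and their Jacobians, the arithmetic depth is $O((1+MD)\log^2T\log(2d))$.

## 4 Evaluating the bound for cross-entropy training

We now bound the radius in two standard settings. Consider softmax SGD as in Table 1, with $C\ge2$ classes, $W_0=0$, $\Gamma_t=I$, $b_t=0$ and deterministic steps $\eta_t\in[0,2]$. Assume $T\ge2$ and $\epsilon\le1/4$.

**Corollary 4.1.** GC computes $W_1,\dots,W_T$ to accuracy $\epsilon$ within the following numbers of rounds.

1. Suppose that the data have margin $\gamma>0$. That is, some $V$ with $\|V\|=1$ satisfies $(Vk_t)_{c_t}\ge(Vk_t)_j+\gamma$ for all $t$ and all $j\ne c_t$. Then, for any order of the data, the number of rounds is
$$O\big(\gamma^{-1}\log(CT)\log T+\log\log(1/\epsilon)\big).$$

2. Suppose that the data are i.i.d., that the population loss has a minimizer $W_*$, and that $\sum_t\eta_t^2\le1$. Then, with probability at least $1-\delta$, it suffices to use
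$$O\big(\delta^{-1/2}(1+\|W_*\|)\log T+\log\log(1/\epsilon)\big)$$
rounds.

*Proof.* A nonnegative function with a 1-Lipschitz gradient satisfies $\|\nabla\ell_t\|^2\le2\ell_t$. Together with convexity, this gives, for every $U$,

$$
\|W_t-U\|^2\le\|W_{t-1}-U\|^2+2\ell_t(U).
$$

The radius is therefore at most $2\|U\|+(2\sum_t\ell_t(U))^{1/2}$. In the first setting, take $U=\gamma^{-1}\ln(CT)V$. Then $\ell_t(U)\le2/T$, so we may use $D=2\gamma^{-1}\ln(CT)+2$.

In the second setting, $\|\nabla\ell_t\|^2\le2\eta_t^2$. By convexity, the population gradient at $W$ has a nonnegative inner product with $W-W_*$. It follows that

$$
\|W_t-W_*\|^2+2\sum_{s>t}\eta_s^2
$$

is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-\delta$ it never exceeds $(\|W_*\|^2+2)/\delta$. On that event we may use $D=\|W_*\|+\sqrt{(\|W_*\|^2+2)/\delta}$.

In both settings, apply Theorem 3.1 with $M=\sqrt2$. ∎

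The first case allows constant steps, for which the Picard bound in Table 2 is of order $T$. The second includes $\eta_t=1/\sqrt T$, for which it is of order $\sqrt T$. Neither of the new bounds involves a condition number.

## 5 Limits of parallel evaluation

The factor $MD$ cannot be removed by a better query algorithm. This holds already for plain gradient descent on a sequence of losses.

**Theorem 5.1.** There are absolute constants $c,h_0>0$ with the following property. Let $n,Q\ge1$ be integers, let $h\ge h_0$, and suppose that

$$
T\ge2^nh^2,\qquad MD\ge5h\sqrt n.
$$

There is a distribution over $M$-regular recurrences of radius $D$, with $\Gamma_t=I$, $b_t=0$ and dimension at most $\mathrm{poly}(n,h)\log(2Q)$, on which the following holds. Every randomized algorithm that uses fewer than $c\,nh/\log h$ rounds of $Q$ queries outputs a point within $1/M$ of $x_T$ with probability at most $1/10$.

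*Proof.* The construction and its analysis are given in Appendix B.3. ∎

In the construction, a rotating soft wall turns a state of length about $h$ into a new hidden direction, at a cost of $O(\log h)$ in length. An algorithm needs one round to discover each direction. When the state has shrunk, two copies of it are merged to restore its length, which roughly doubles the number of steps.

**Corollary 5.1.** For a sufficiently large absolute constant $C_0$, the worst-case number of rounds is

- $\Omega\big(MD/\log(MD)\big)$ when $C_0\le MD\le\sqrt T$;
- $\Omega\big(MD\sqrt{\log T}/\log(MD)\big)$ when $C_0\sqrt{\log T}\le MD\le T^{1/3}$ and $T\ge8$.

*Proof.* Take $h=MD/(5\sqrt n)$, with $n=1$ in the first case and $n=\lfloor\frac13\log_2T\rfloor$ in the second. ∎

Thus, for $MD\le\sqrt T$, the class can be evaluated in $\mathrm{polylog}(T)$ rounds if and only if $MD\le\mathrm{polylog}(T)$.

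The lower bound concerns the whole class of Definition 2.1. It does not apply to the exact logistic loss, where one query already reveals the training example.

## 6 Conclusion

We showed that the iterates of cross-entropy SGD can be computed with $O((1+MD)\log T)$ linear scans, without any contraction. The same guarantee covers gated memories, unadjusted Langevin sampling for logistic regression, and softplus networks whose weight matrices have norm at most one. For regular recurrences with $MD\le\sqrt T$, it is optimal up to logarithmic factors.

In the second range of Corollary 5.1, a factor of $O(\sqrt{\log T}\log(MD))$ remains between the two bounds. The results do not cover nonconvex inner models. The algorithm also does more total work than sequential evaluation, and we have not measured its running time on hardware.

## A Gated delta-rule form of a Newton round

Let $\Gamma_t=I$, $b_t=0$ and $\ell_t(x)=\varphi_t(\langle k_t,x\rangle)$, with $\|k_t\|=1$ and $0<\varphi_t''\le1$. Logistic regression has this form once the length of each nonzero key is absorbed into $\varphi_t$. As in iteratively reweighted least squares, set

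$$
s_t=\langle k_t,z_{t-1}\rangle,\qquad\beta_t=\varphi_t''(s_t),\qquad v_t=s_t-\varphi_t'(s_t)/\beta_t.
$$

Algorithm 1 then becomes

$$
z_t^+=\theta_t\big[(I-\beta_tk_tk_t^\top)z^+_{t-1}+\beta_tv_tk_t\big].
$$

This is the gated delta rule [3], with the gates shifted by one position. Only the $T$ scalar predictions $s_t$ pass from one round to the next. Hence GC is a causal stack of gated delta-rule layers, joined by position-wise scalar maps.

Put $g_t=\beta_t(v_t-\langle k_t,z^+_{t-1}\rangle)$. Then $z_t^+=\sum_{s\le t}\theta_s\cdots\theta_t\,g_sk_s$. The vector $g$ solves $Ag=(\beta_tv_t)_t$, where $A$ is unit lower triangular with

$$
A_{ts}=\beta_t\,\theta_s\cdots\theta_{t-1}\langle k_t,k_s\rangle,\qquad s<t.
$$

Sobczyk et al. [21, Proposition 2.1] prove that, for unit keys and $\beta_t,\theta_t\in(0,1]$, every entry of $A^{-1}$ has absolute value at most one. By continuity, this also holds when some gates are closed.

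An approximate solution with entrywise residual at most $\tau$ therefore has entrywise error at most $T\tau$. The resulting round has error at most $T^2\tau$. By Theorem 3.1, it is enough to solve each triangular system to an inverse-polynomial residual.

## B Deferred proofs

### B.1 Regularity of the models in Table 1

Quadratic losses have constant Hessians. The logistic curvature $e^s/(1+e^s)^2$ is at most $1/4$, and its logarithm is 1-Lipschitz. The second condition in (2) is preserved by sums, which covers the posterior potential $U$.

For the softmax loss, let $\pi=\mathrm{softmax}(Wk_t)$. The quadratic form of the Hessian in direction $V$ is

$$
\eta_t\min_{m\in\mathbb R}\sum_j\pi_j\big((Vk_t)_j-m\big)^2.
$$

The entries of $Vk_t$ lie in an interval of length at most $\sqrt2\|V\|$, so this form is at most $\eta_t\|V\|^2/2$. For the same reason, replacing $W$ by $W'$ multiplies each $\pi_j$ by at most $e^{\sqrt2\|W-W'\|}$. The form grows by at most the same factor.

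Finally, $\mathrm{softplus}(s)=s-\psi'(s)$ for a function $\psi$ with $\psi''(s)=1/(1+e^s)$. This curvature lies in $(0,1)$ and has a 1-Lipschitz logarithm. Take $\ell_t(x)=\sum_i\psi(x_i)$. ∎

### B.2 Proof of Proposition 3.1

We work in the translated variable $w=x+2$ and use the same loss at every step:

$$
\ell(w)=\tfrac78\log\cosh w+\tfrac1{16}w^2.
$$

Up to an additive constant, $\log\cosh w$ is the average logistic loss of two oppositely labeled examples. The curvature $\frac78\operatorname{sech}^2w+\frac18$ satisfies (2) with $M=2$. The update is $w\mapsto\frac78(w-\tanh w)$. Starting from $w_0=2$, we have $w_t\in[0,1]$ for all $t\ge1$, so the radius is at most $2$.

In this variable, the initial guess is $z_t=2$ for all $t$. A Newton round sets $z_0^+=2$ and

$$
z_t^+=\tfrac78\big[\tanh^2(z_{t-1})\,z^+_{t-1}-g(z_{t-1})\big],\qquad g(s):=\tanh s-s\operatorname{sech}^2s.
$$

The function $g$ is odd and increasing, with $|g|\le1$. It follows that $|z_t^+|\le7$ for all $t$.

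Suppose that $z_t\ge2$ for all $t\ge m$. Since $\tanh^22>0.92$ and $g(2)>0.82$, for $t>m$ we have

$$
z_t^++3\le\tfrac78\max\{z^+_{t-1}+3,\,0\}.
$$

Because $10(7/8)^{18}<1$, this gives $z_t^+\le-2$ for all $t\ge m+18$. The same argument applies with the signs reversed.

After $k\le T/18$ rounds we therefore have $|z_T|\ge2$, whereas $w_T\in[0,1]$. ∎

### B.3 Proof of Theorem 5.1

Hiding a chain of random directions from parallel queries goes back to Nemirovski [22]; see also [23]. Moving through orthogonal directions by many small steps, with little loss of length, is familiar from alternating projections [24]. Here both must be done within the constraints (2).

It suffices to construct a 3-regular instance of radius $h\sqrt{n+1}$ that is hard at accuracy $1/3$. Indeed, with $\sigma=3/M$, replacing each loss $\ell$ by $\sigma^2\ell(\cdot/\sigma)$ scales the trajectory by $\sigma$ and gives an $M$-regular instance. Its radius is $3h\sqrt{n+1}/M\le D$.

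Throughout, $h$ is larger than a sufficiently large absolute constant. The state consists of $n+1$ *registers*, numbered $0,\dots,n$, each a copy of $\mathbb R^p$.

**Step 1: the wall loss.** Set $\mu=h^{-2}$ and $s_*=1+\ln(1/(2\mu))$. Define $\phi\in C^2(\mathbb R)$ by $\phi(s)=0$ for $s\le1$ and

$$
\mu+\phi''(s)=\max\big\{\mu,\ \tfrac12e^{-|s-s_*|}\big\}.
$$

Then $0\le\phi'\le1$, $0\le\phi(s)\le|s|$ and $0\le\phi''\le1/2$. The function $\phi''$ is Lipschitz, with $|\phi'''|\le\mu+\phi''$ almost everywhere. Also,

$$
\phi'(s_*)=\tfrac12-\mu s_*\in[0.45,\,0.5].
$$

Let $B=C_1/\mu$, where $C_1\ge1$ is a large absolute constant. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Put $\chi(\xi)=\chi_0(\|\xi\|^2/B^2)$. For $j\le3$, the $j$-th derivative of $\chi$ has norm $O(B^{-j})$, uniformly in $p$.

For a unit vector $u$, define the *wall loss* on a register $\xi$ by

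$$
\ell_u(\xi)=\tfrac\mu2\|\xi\|^2+\chi(\xi)\,\phi(\langle u,\xi\rangle). \tag{7}
$$

Its Hessian is $H^0+E$, where

$$
H^0=\mu I+\chi\phi''uu^\top,\qquad E=\phi'\,(u\nabla\chi^\top+\nabla\chi\,u^\top)+\phi\,\nabla^2\chi.
$$

On the support of $\chi$ we have $\phi\le2B$. Hence both the norm and the Lipschitz constant of $E$ are $O(1/B)$.

Fix a unit vector $w$, and put $g_0=w^\top H^0w\in[\mu,1/2]$ and $g=w^\top(H^0+E)w$. Along any unit-speed line, $|g_0'|\le g_0+O(1/B)$ almost everywhere. For large enough $C_1$, we therefore have

$$
|g-g_0|\le\mu/2,\qquad|g'|\le g_0+\mu/2.
$$

These inequalities imply $g_0/2\le g\le1$ and $|g'|\le3g$. So $\log g$ is 3-Lipschitz, and (7) satisfies (2) with $M=3$. This remains true when (7) is viewed as a function of all the registers.

**Step 2: a quarter turn.** Let $v,v'$ be orthonormal. Suppose that a register holds $rv$, where $h+5s_*\le r\le5h/4$. We claim that at most $5h$ wall steps, with normals in $\mathrm{span}(v,v')$, bring it to $r'v'$ with

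$$
r-5s_*\le r'\le r.
$$

Write the current content as $\xi=\varrho e$, where $e$ is a unit vector in this plane and $h\le\varrho\le5h/4$. Let $e^\perp$ be $e$ rotated by $\pi/2$ in the direction from $v$ to $v'$. For $s\in[1,s_*]$, choose

$$
u=\frac s\varrho\,e-\sqrt{1-s^2/\varrho^2}\;e^\perp.
$$

Then $\langle u,\xi\rangle=s$, and $\chi=1$ near $\xi$. The gradient step is $\xi^+=(1-\mu)\xi-\phi'(s)u$. It satisfies

$$
\|\xi^+\|^2=(1-\mu)^2\varrho^2-2(1-\mu)s\phi'(s)+\phi'(s)^2\le\varrho^2
$$

and

$$
\|\xi^+\|\ge\langle\xi^+,e\rangle\ge\varrho-\mu\varrho-\frac{s_*}{2\varrho}\ge\varrho-\frac{s_*}h.
$$

The angle of rotation is continuous in $s$ and equals zero at $s=1$. At $s=s_*$ it is at least

$$
\frac{\langle\xi^+,e^\perp\rangle}{\|\xi^+\|}\ge\frac{0.45\sqrt{1-s_*^2/h^2}}{5h/4}\ge\frac1{3h}.
$$

We use $s=s_*$ until the next such step would reach or pass the direction $v'$. We then choose $s$ by the intermediate value theorem so as to land exactly on that direction. This takes at most $\lceil3\pi h/2\rceil\le5h$ steps and loses at most $5s_*$ in length. In particular, $\varrho\ge h$ holds throughout, which proves the claim.

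The number of steps, the coordinates of the normals in the basis $(v,v')$, and the final length $r'$ depend only on $r$ and $h$.

**Step 3: restoring the length.** Put $q=\lfloor h/(25s_*)\rfloor$ and $R=nq$, so that $R\ge c\,nh/\log h$. Fix a unit vector $v_0\in\mathbb R^p$. Let $v_1,\dots,v_R$ be a uniformly random orthonormal family orthogonal to $v_0$.

We define a sequence of losses $\mathrm{Build}(i,j)$. If registers $j,\dots,j+i$ are initially zero, its net effect is to place $hv_{iq}$ in register $j$.

The sequence $\mathrm{Build}(0,j)$ is the single linear loss $-h\langle v_0,\xi\rangle$ on register $j$. For $i\ge1$, the sequence $\mathrm{Build}(i,j)$ has four parts.

1. Run $\mathrm{Build}(i-1,j)$ and then $\mathrm{Build}(i-1,j+1)$. Registers $j$ and $j+1$ now both hold $hv_{(i-1)q}$.

2. Let $S_\alpha=\{(\xi\cos\alpha,\xi\sin\alpha):\xi\in\mathbb R^p\}$. Project this pair of registers onto $S_{\pi/8}$ and then onto $S_0$. Each projection is a gradient step on half the squared distance to a subspace. Register $j+1$ becomes zero. Register $j$ keeps its direction and has length
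$$\sqrt2\cos^2(\pi/8)\,h=\tfrac{1+\sqrt2}2\,h\in[6h/5,\,5h/4].$$

3. For $m=(i-1)q+1,\dots,iq$, turn register $j$ from direction $v_{m-1}$ to direction $v_m$ as in Step 2. We say that these wall steps have *index* $m$. Since $5s_*q\le h/5$, the hypothesis of Step 2 holds before every turn, and the final length is at least $h$.

4. Reduce the length to exactly $h$, using a loss $\frac\lambda2\|\xi\|^2$ with $\lambda\in[0,1]$.

The instance is $\mathrm{Build}(n,0)$. All its losses satisfy (2) with $M=3$.

The length $T_i$ of $\mathrm{Build}(i,j)$ satisfies $T_0=1$ and $T_i\le2T_{i-1}+5hq+3$. Hence $T_n\le2^n(5hq+4)\le2^nh^2\le T$, and we pad the sequence with zero losses.

By induction on $i$, the registers used by $\mathrm{Build}(i,j)$ always have total squared norm at most $(i+1)h^2$. The radius is therefore at most $h\sqrt{n+1}$. Register $0$ of $x_T$ equals $hv_R$.

**Step 4: one direction per round.** The only losses that depend on the random vectors are the wall losses. Those of index $m$ depend only on $v_{m-1}$ and $v_m$.

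Let $\mathcal O_r$ be the oracle obtained by deleting the term $\chi\phi$ from every wall loss of index greater than $r$. It depends only on $v_0,\dots,v_r$.

Fix the random seed of an algorithm that uses at most $R-1$ rounds. Consider the *truncated run*, in which round $r$ is answered by $\mathcal O_r$. In this run, the queries of round $r$ depend only on $v_0,\dots,v_{r-1}$, and the output depends only on $v_0,\dots,v_{R-1}$.

For $r<R$, call $\xi$ a *probe of round $r$* if it is the register read by a wall loss in a query of that round. Call register $0$ of the output the probe of round $R$. Let $\mathcal E$ be the event that

$$
|\langle v_i,\xi\rangle|<\tfrac12
$$

for every $r$, every $i\ge r$, and every probe $\xi$ of round $r$ with $\|\xi\|\le2B$.

Given $v_0,\dots,v_{r-1}$, each $v_i$ with $i\ge r$ is uniform on the unit sphere of a subspace of dimension $p-r\ge p-R$. We use the standard spherical cap bound: if $v$ is a uniform unit vector in dimension $N$ and $\|w\|\le1$, then $\Pr(|\langle v,w\rangle|\ge\tau)\le2e^{-N\tau^2/2}$. With $\tau=1/(4B)$, a union bound gives

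$$
\Pr(\mathcal E^c)\le2QR^2\exp\Big(-\frac{p-R}{32B^2}\Big)\le\frac1{10}
$$

for $p=R+\lceil32B^2\ln(20QR^2)\rceil$. The total dimension $(n+1)p$ is at most $\mathrm{poly}(n,h)\log(2Q)$.

Suppose that $\mathcal E$ holds. Consider a query in round $r$ to a wall loss of index $m>r$, and let $\xi$ be its probe.

- If $\|\xi\|>2B$, then $\chi$ vanishes near $\xi$.
- If $\|\xi\|\le2B$, then $\mathcal E$ applies to both $v_{m-1}$ and $v_m$. The normal satisfies $|\langle u,\xi\rangle|<1/\sqrt2$, so $\phi(\langle u,\cdot\rangle)$ vanishes near $\xi$.

In both cases $\mathcal O_r$ returns the true answer. By induction on the rounds, the true run coincides with the truncated run on $\mathcal E$.

An output within $1/3$ of $x_T$ would have a register $0$ of norm at most $h+1/3\le2B$, whose inner product with $v_R$ is at least $h-1/3>1/2$. This is impossible on $\mathcal E$. The success probability is therefore at most $1/10$ for every seed, and hence for the randomized algorithm. ∎
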